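\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\calR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\col}[1]{\langle #1\rangle}

\title{\bf Gibbard--Satterthwaite Games Have Pure Equilibria\\ under Every Anonymous Rule\\ Once Boundedly Many Ballots Are Discarded}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When several voters can manipulate an election, the game between them may have no Nash equilibrium in pure strategies. We show that a single adjustment of the count restores equilibria under every anonymous voting rule. With $d$ possible ballots and $n\ge d(d-1)$ voters, we discard fewer than $d(d-1)$ ballots, by a deterministic procedure that does not depend on the rule, and apply the rule to the rest. Then every Gibbard--Satterthwaite game has a pure equilibrium with at most three insincere voters. Every game with two strategic voters has a pure equilibrium. Iterative voting converges, from any profile and in any order, under a simple choice among best replies. The adjustment preserves Pareto optimality, but need not preserve monotonicity. We also prove two limits for procedures that must work for all rules. For large $n$, the two-voter guarantee requires discarding $d(d-1)/2$ ballots. With sufficiently many candidates, no procedure that always keeps at least 13 ballots extends this guarantee to three voters with arbitrary strategy sets.
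\end{abstract}

\section{Introduction}

By the theorem of \citet{Gib73} and \citet{Sat75}, under any onto and non-dictatorial rule with at least three candidates, sincere voting sometimes fails to be a Nash equilibrium. One may still hope that the voters who can manipulate will have some stable way of voting. To study this hope, \citet{EGRS15} and \citet{GHRS17} introduced \emph{Gibbard--Satterthwaite games}, or \emph{GS-games}. The players are the manipulators, and each chooses between his sincere vote and some of his manipulations.\footnote{Voters are referred to as ``he'' and candidates as ``she''.} The wider class of \emph{voting manipulation games} also admits other strategic voters, such as countermanipulators.

The known guarantees are confined to very simple rules. \citet{GHRS17} obtain pure equilibria in GS-games for Plurality, and for 2-Approval and 3-Approval under progressively stronger assumptions on the manipulations used. For 4-Approval even minimal manipulations may leave no equilibrium. If a countermanipulator takes part, two players are enough to cause trouble.

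\begin{example}\label{ex:borda}
Consider the Borda rule with candidates $a,b,c$ and ties broken in favour of $a$. Half of the voters have preferences $cba$ and half have preferences $abc$. All scores are equal, so $a$ wins. Voter 1, from the first half, can elect $b$ by voting $bca$. Voter 2, from the second half, can undo this by voting $acb$. If everyone else is sincere, the winners are as follows, with voter 1 choosing the row.
\[
\begin{array}{c||c|c|}
 & abc & acb\\ \hline\hline
cba & a & c\\ \hline
bca & b & a\\ \hline
\end{array}
\]
Voter 1 deviates whenever $a$ wins, and voter 2 deviates whenever she loses. There is no pure equilibrium, however large the electorate.
\end{example}

\citet{GHRS17} ask what happens under other rules, Borda in particular, and whether their results depend on the way ties are broken. Behind both questions lies a more basic one: must we give up the rule we like in order to have equilibria?

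We show that it is enough to change how very close elections are decided. Suppose that an anonymous rule distinguishes $d$ kinds of ballot; with $m$ candidates we can always take $d=m!$. For $n\ge d(d-1)$ voters we construct a \emph{trimming procedure}, which discards fewer than $d(d-1)$ of the ballots before the rule is applied. With three candidates it discards at most 29 ballots, whatever the number of voters. The procedure is deterministic and anonymous, and it is the same for all rules with the given ballots. The trimmed rule has three properties.
\begin{enumerate}
\item Every voting manipulation game with two strategic voters has a pure Nash equilibrium, whatever their strategy sets (Theorem~\ref{thm:two}).
\item Every GS-game has a pure Nash equilibrium in which at most three voters are insincere (Theorem~\ref{thm:gs}). There may be any number of players, and they may use any of their manipulations. This is our main result.
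\item If any set of voters is strategic and each of them may cast any vote, then a natural class of best replies leads to a pure Nash equilibrium, from every starting profile and in every order (Theorem~\ref{thm:iter}).
\end{enumerate}
These equilibria stay close to the sincere outcome. In each case the equilibrium winner would win under the original rule after fewer than $2d^2$ additions and deletions of ballots in the sincere profile (in the third case, when the process starts from that profile). The results apply to Borda, $k$-Approval, STV and all anonymous Condorcet methods alike. For the second property alone, it suffices to trim when at least three candidates are close to winning (Corollary~\ref{cor:three}).

We also find the limits of procedures that work for all rules. In large electorates the first property forces us to discard at least $d(d-1)/2$ ballots, so our procedure is optimal within a factor of two (Theorem~\ref{thm:lower}). With ranked ballots and sufficiently many candidates, no procedure that always keeps at least 13 ballots extends the first property to three voters (Theorem~\ref{thm:three}). So the second property really does depend on the players being manipulators.

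Section~\ref{sec:related} reviews related work, and Sections~\ref{sec:prelim} and~\ref{sec:model} give the definitions. The procedure is constructed in Section~\ref{sec:trim}. Section~\ref{sec:nash} contains the existence theorems and Section~\ref{sec:limits} the two limits. Sections~\ref{sec:discussion} and~\ref{sec:conclusions} discuss the results and list open questions.

\section{Related Work}\label{sec:related}

Our model is that of \citet{EGRS15} and \citet{GHRS17}. They fix a rule and look for restrictions on the manipulators that yield an equilibrium. We leave the manipulators unrestricted and make a bounded change to the count.

In iterative voting, voters revise their votes one at a time. \citet{MPRJ17} prove that Plurality converges under \emph{direct} replies, though not under arbitrary best replies. Veto has a similar property \citep{RW12,LR16}. Best-reply cycles are known for the other scoring rules \citep{LR16} and for many non-scoring rules \citep{KSLR17}. \citet{GLRVW13} obtain convergence for every rule by forbidding most profitable deviations, so their final profile need not be a Nash equilibrium. In Theorem~\ref{thm:iter} a voter who can gain is always allowed a best reply. The distance between the final and the sincere outcome was studied for scoring rules by \citet{BCMP13}.

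Game forms without improvement cycles were investigated by \citet{Kuk11} and \citet{BGMP10}, and we use a theorem of the latter authors. Near a tie our procedure resembles the voting-by-veto procedure for which Kukushkin proves convergence of suitably restricted improvements. In anonymous games whose payoffs are Lipschitz in the tally, approximate pure equilibria exist \citep{DP07}. That result says little about elections, where one vote can change the winner. Our equilibria are exact and require only ordinal preferences.

The geometry we use is classical. Permutohedra tile space as the Voronoi cells of the lattice $A_{d-1}^*$ \citep{CS99}, and the cells below are the integer points of trimmed permutohedra in the sense of \citet{Pos09}. Lemma~\ref{lem:centre} is a version of this tiling, closely related to the uniqueness of break divisors \citep{ABKS14}; we include its short proof. Our contribution is the use of the tiling as a counting procedure, together with its strategic properties and limits.

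\section{Preliminaries}\label{sec:prelim}

There are $n$ voters and a set $C$ of $m$ candidates. A \emph{vote} is a total order on $C$, and a \emph{profile} is a list $V=(v_1,\dots,v_n)$ of votes. We write $a\succ_i b$ if voter $i$ sincerely prefers $a$ to $b$.

A rule may ignore part of a vote. We therefore fix a partition of the votes into $d\ge2$ classes, called \emph{ballots}, and denote the set of ballots by $B$. With \emph{ranked ballots} every vote forms its own class and $d=m!$. For $k$-Approval we can identify votes with the same top $k$ candidates, so that $d=\binom mk$.

A \emph{tally} is a nonzero vector $x\in\ZZ_{\ge0}^B$; it records how many times each ballot is cast. For any vector $x$ and any $S\subseteq B$ we put $x(S)=\sum_{u\in S}x_u$, and we call $x(B)$ the \emph{size} of $x$. The indicator vector of $S$ is $\one_S$, and we abbreviate $\one=\one_B$ and $e_u=\one_{\{u\}}$. Inequalities between vectors are coordinatewise.

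An \emph{anonymous voting rule} is an arbitrary map $\calR$ from tallies to $C$. Tie-breaking is included in $\calR$, and no further axiom is imposed. A candidate is a \emph{near winner} at $x$ if she equals $\calR(y)$ for some tally $y$ with $\|y-x\|_1<2d^2$.

\section{The Model}\label{sec:model}

Fix a rule and a sincere profile $V$. In a \emph{voting manipulation game} some voters are \emph{strategic}, and these are the players. Each player $i$ has a set $A_i$ of votes that contains $v_i$. All other voters are sincere. Players compare strategy profiles by their winners. A \emph{Nash equilibrium} is a strategy profile at which no player can obtain a strictly better winner by changing his own strategy. We consider pure strategies only.

A \emph{GS-manipulation} of voter $i$ is a vote that, when everyone else is sincere, elects the best candidate he can obtain, provided that he strictly prefers her to the sincere winner. A \emph{countermanipulation} is, in the same way, a best and strictly profitable reply to another voter's GS-manipulation.

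\begin{definition}
A \emph{GS-game} is a voting manipulation game whose players are the voters who have a GS-manipulation, and in which each $A_i$ consists of $v_i$ and an arbitrary, possibly empty, set of GS-manipulations of $i$.
\end{definition}

These notions are taken from \citet{GHRS17}. The next one describes the changes we allow ourselves to make to a rule.

\begin{definition}
A \emph{trimming procedure} for $n$ voters is a map $\tau$ that assigns to each tally $x$ of size $n$ a tally $\tau(x)\le x$. It \emph{keeps} $\tau(x)(B)$ ballots and \emph{discards} the others. The \emph{trimmed rule} $\calR\circ\tau$ elects $\calR(\tau(x))$.
\end{definition}

The procedure is publicly known. In a game under $\calR\circ\tau$, manipulations are defined with respect to $\calR\circ\tau$, so the voters are free to exploit the trimming itself.

\section{The Trimming Procedure}\label{sec:trim}

In this section and the next we assume that $n\ge d(d-1)$. We divide the tallies of size $n$ into small cells, and trim all tallies in a cell to the same tally.

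\subsection{Centres and cells}

For $z\in\ZZ^B$ let $t(z)=2(dz-z(B)\one)$, and for $S\subseteq B$ let $t_S=t(\one_S)$. The map $t$ is linear, its values have size $0$, and $t_\emptyset=t_B=0$. Fix any integer vector $p^0$ of size $n+1$. The vectors $p^0+t(z)$ with $z\in\ZZ^B$ are called \emph{centres}.

For a tally $x$ of size $n$ and a centre $p$, the \emph{slack} of a set $S\subseteq B$ is the integer
\[
\sigma_{x,p}(S)=|S|(d-|S|)-1-(x-p)(S).
\]
Note that $\sigma_{x,p}(\emptyset)=-1$ and $\sigma_{x,p}(B)=0$. We say that $x$ \emph{has centre} $p$ if every nonempty set has nonnegative slack. The tallies with centre $p$ form its \emph{cell}.

\begin{lemma}\label{lem:centre}
Every tally of size $n$ has exactly one centre.
\end{lemma}

\begin{proof}
Let $\bar x=x+\frac1d\one$, which has size $n+1$. Let $p$ and $p'=p+t(z)$ be distinct centres. Since $t(\one)=0$, we may assume that the least coordinate of $z$ is $0$. Taking the level sets of $z$, we get $p'=p+t_{S_1}+\dots+t_{S_k}$ with $B\supsetneq S_1\supseteq\dots\supseteq S_k\neq\emptyset$. We have $(\bar x-p)\cdot t_S=2d\,(\bar x-p)(S)$, and $t_S\cdot t_T=4d\,|T|(d-|S|)$ for $T\subseteq S$. Hence
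\[
\frac{\|\bar x-p'\|_2^2-\|\bar x-p\|_2^2}{4d}
=\sum_{j}\Big(\sigma_{x,p}(S_j)+1-\frac{|S_j|}{d}\Big)+2\sum_{j<l}|S_l|(d-|S_j|).
\]
If $x$ has centre $p$, the right-hand side is positive, so $p$ is the unique centre nearest to $\bar x$. Conversely, let $p$ be a nearest centre. If a nonempty set $S$ had slack at most $-1$, then $S\ne B$, and the formula with $k=1$ would show that $p+t_S$ is nearer. So $x$ has centre $p$.
\end{proof}

For a centre $p$ define $\check p$ by $\check p_u=\max\{0,\,p_u-(d-1)\}$.

\begin{definition}
The procedure $\tau^*$ maps every tally with centre $p$ to $\check p$. We write $\calR^*=\calR\circ\tau^*$.
\end{definition}

\begin{proposition}\label{prop:trim}
The map $\tau^*$ is a trimming procedure that discards fewer than $d(d-1)$ ballots. If $x$ has centre $p$ and $q=p+t_S$ for some $S\subseteq B$, then $\calR(\check q)$ is a near winner at $x$.
\end{proposition}

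\begin{proof}
For every centre $p$, the size of $\check p$ is at least $n+1-d(d-1)\ge1$. Suppose that $x$ has centre $p$. Then $\sigma_{x,p}(B\setminus\{u\})=d-1+x_u-p_u$ is nonnegative for every $u$, so $\check p\le x$. This proves the first claim. For the second, $\|\check q-\check p\|_1\le\|t_S\|_1=4|S|(d-|S|)\le d^2$, and $\|\check p-x\|_1<d^2$.
\end{proof}

\begin{example}
Let $d=3$, $n=20$ and $p^0=(7,7,7)$. The cell of $p^0$ consists of the twelve permutations of $(8,7,5)$, $(8,6,6)$ and $(7,7,6)$. All of them are trimmed to $(5,5,5)$. At the tally $(8,7,5)$, a voter casting the first ballot cannot change the trimmed tally. A voter casting the second can change it only to $(9,3,3)$, and a voter casting the third only to $(7,7,1)$.
\end{example}

\subsection{The effect of changing votes}

We need two identities. Write $\sigma=\sigma_{x,p}$, where $p$ need not be the centre of $x$. Expanding the quadratic term in the slack gives, for all $S,Z\subseteq B$,
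\begin{equation}\label{eq:sub}
\sigma(S)+\sigma(Z)=\sigma(S\cup Z)+\sigma(S\cap Z)+2\,|S\setminus Z|\,|Z\setminus S|.
\end{equation}
Next, $\sigma_{x,p+t_Z}(S)=\sigma(S)+t_Z(S)$, where
\[
t_Z(S)=2\big(d\,|S\cap Z|-|S||Z|\big)=2\,|S\cap Z|\,(d-|S\cup Z|)-2\,|S\setminus Z|\,|Z\setminus S|.
\]
Together with \eqref{eq:sub} this yields
\begin{equation}\label{eq:shift}
\sigma_{x,p+t_Z}(S)=\sigma(S\cup Z)+\sigma(S\cap Z)-\sigma(Z)+2\,|S\cap Z|\,(d-|S\cup Z|).
\end{equation}

The following lemma finds the new centre after several voters have changed their votes.

\begin{lemma}\label{lem:switch}
Let $x$ have centre $p$, and let $x'$ be a tally of size $n$ with $x'\ge x-2\cdot\one$. Suppose that $Z\neq\emptyset$ minimises $\sigma_{x',p}$ over nonempty sets, and that no proper superset of $Z$ does. Then $x'$ has centre $p+t_Z$.
\end{lemma}

\begin{proof}
Write $\sigma'=\sigma_{x',p}$, take $S\ne\emptyset$, and put $U=S\cup Z$. We show that the right-hand side of \eqref{eq:shift}, evaluated for $x'$, is nonnegative.

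If $S\cap Z=\emptyset$, then $U\supsetneq Z$, and the expression equals $\sigma'(U)-1-\sigma'(Z)\ge0$. Otherwise $\sigma'(S\cap Z)\ge\sigma'(Z)$. Moreover,
\[
\sigma'(U)=\sigma_{x,p}(U)+(x'-x)(B\setminus U)\ge-2(d-|U|),
\]
while the last term of \eqref{eq:shift} is at least $2(d-|U|)$.
\end{proof}

Let $x$ have centre $p$. A nonempty set $S$ is \emph{tight} at $x$ if $\sigma_{x,p}(S)=0$. A \emph{move} $u\to u'$ is a change of one voter's ballot from $u$ to $u'$. It \emph{enters} $S$ if $u\notin S$ and $u'\in S$. Measured from $p$, a move lowers the slack of each set it enters by one, and lowers no other slack. It has no effect on a set that contains both $u$ and $u'$.

\begin{lemma}\label{lem:move}
Let $x$ have centre $p$. The sets tight at $x$ form a chain whose largest member is $B$. Let $Z(u)$ be the largest tight set not containing $u$, or $\emptyset$ if there is none. After a move $u\to u'$ the centre is $p+t_{Z(u)}$ if the move enters a tight set, and $p$ otherwise.
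\end{lemma}

\begin{proof}
For two incomparable tight sets, \eqref{eq:sub} would give $0\ge0-1+2$. So the tight sets form a chain. If the move enters no tight set, all nonempty sets keep nonnegative slack. Otherwise the least slack of a nonempty set becomes $-1$, and it is attained exactly at the tight sets entered. The largest of these is $Z(u)$, and Lemma~\ref{lem:switch} applies.
\end{proof}

Thus, under $\calR^*$, a voter who knows the other votes chooses between at most two winners. In particular, every profitable deviation is a best reply.

\section{Nash Equilibria}\label{sec:nash}

Throughout this section $\calR$ is an arbitrary anonymous voting rule.

\subsection{Games with two strategic voters}

A two-person \emph{game form} is a finite matrix of outcomes. An \emph{improvement cycle} is a closed sequence of unilateral deviations, each strictly profitable for the player who makes it. We use the following theorem of \citet{BGMP10}: \emph{if every $2\times2$ submatrix of a game form has a constant row or a constant column, then, whatever the players' preferences over outcomes, the game has no improvement cycle.}

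\begin{theorem}\label{thm:two}
Let $n\ge d(d-1)$. A voting manipulation game under $\calR^*$ with two strategic voters has no improvement cycle, and hence has a Nash equilibrium. All outcomes of the game are near winners at the sincere tally.
\end{theorem}

\begin{proof}
Take a $2\times2$ submatrix, and let $x$ be the tally at one of its corners, with centre $p$. The other corners arise from moves $u_1\to u_1'$ and $u_2\to u_2'$. If either move alone leaves the centre unchanged, we have a constant row or column. So assume that each enters a tight set. Then move $i$ enters $Z_i=Z(u_i)$ and, on its own, leads to the centre $p+t_{Z_i}$. It suffices to show that the two moves together lead to $p+t_{Z_1}$ or $p+t_{Z_2}$. We may assume that $Z_2\subseteq Z_1$.

Suppose that some tight set is entered by both moves. Then the least slack after both is $-2$, attained exactly at such sets. The largest of them is $Z_2$, so the centre is $p+t_{Z_2}$ by Lemma~\ref{lem:switch}.

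Otherwise no slack falls below $-1$. Since $u_2'\in Z_2\subseteq Z_1$ and the second move does not enter $Z_1$, we have $u_2\in Z_1$. So the second move has no effect on $Z_1$ or its supersets. After both moves, $Z_1$ therefore has slack $-1$ and its proper supersets have nonnegative slack. By Lemma~\ref{lem:switch} the centre is $p+t_{Z_1}$.

The theorem quoted above now excludes improvement cycles. Finally, every profile of the game differs from the sincere one in at most two votes, so the last claim follows from Lemma~\ref{lem:switch} and Proposition~\ref{prop:trim}.
\end{proof}

\subsection{GS-games with any number of manipulators}

The idea is to choose the first manipulation so that it leaves one group of players powerless. The remaining players can move the outcome in only one direction along the chain of tight sets.

\begin{theorem}\label{thm:gs}
Let $n\ge d(d-1)$. Every GS-game under $\calR^*$ has a Nash equilibrium in which at most three voters are insincere and whose winner is a near winner at the sincere tally.
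\end{theorem}

\begin{proof}
Let the sincere tally $x$ have centre $p$. Throughout the proof, tightness refers to $x$ and slacks are measured from $p$. Let $w(S)$ be the winner at tallies with centre $p+t_S$, so that $w(B)$ is the sincere winner.

We ignore players whose only strategy is the sincere vote. If no player remains, the sincere profile is the required equilibrium. Otherwise let $u_i$ be the sincere ballot of player $i$, and let $Z_i=Z(u_i)$. By Lemma~\ref{lem:move}, each manipulation in $A_i$ is a move from $u_i$ that enters the tight set $Z_i$, and
\begin{equation}\label{eq:gain}
w(Z_i)\succ_i w(B).
\end{equation}

For each manipulation in the game, consider the smallest tight set containing the ballot to which it moves. Let $Y$ be the largest of these sets, and let it arise from a manipulation $v_j^*$ of player $j$. Then:
\begin{itemize}
\item every manipulation in the game moves to a ballot in $Y$;
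\item every tight set entered by $v_j^*$ contains $Y$.
\end{itemize}
Let $K$ be the set of players $i$ with $u_i\notin Y$. We have $Y\subseteq Z_i$ for all $i\in K$. Also $j\in K$, because $v_j^*$ enters $Z_j$.

Let $T\subseteq K$ be nonempty, with no three members having the same sincere ballot. Let $Z_T$ be the smallest of the sets $Z_i$, $i\in T$.

\medskip\noindent\textbf{Claim 1.} \emph{If exactly the players in $T$ manipulate, then the winner is $w(Z_T)$, whichever manipulations they use.}

Every nonempty set has slack at least $-|T|$, with equality exactly at the tight sets entered by all $|T|$ moves. Each such set lies in $Z_T$. The set $Z_T$ is itself one of them, since it contains $Y$ and contains no $u_i$ with $i\in T$. The claim follows from Lemma~\ref{lem:switch}.

\medskip\noindent\textbf{Claim 2.} \emph{If, in addition, $j\in T$ and $j$ votes $v_j^*$, then a manipulation by one further player $l\notin K$ does not change the winner.}

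Both ballots in the move of $l$ lie in $Y$. So this move has no effect on $Z_T$ or its supersets. A nonempty set with slack below $-|T|$ would be tight and entered by all $|T|+1$ moves. Being entered by $v_j^*$, it would contain $Y$, and then the move of $l$ could not enter it. Hence $Z_T$ still minimises the slack, and no proper superset does. Since $u_l\ne u_i$ for all $i\in T$, Lemma~\ref{lem:switch} applies and proves the claim.

\medskip
We now build a sequence of players, starting with $i_1=j$. Given $i_r$, choose $i_{r+1}\in K$ such that
\begin{equation}\label{eq:chain}
Z_{i_{r+1}}\subsetneq Z_{i_r}\qquad\text{and}\qquad w(Z_{i_{r+1}})\succ_{i_{r+1}}w(Z_{i_r}),
\end{equation}
for as long as this is possible. The sets shrink, so the sequence ends at some $i_k$. Let $T=\{i_1,i_{k-1},i_k\}$, or $T=\{i_1\}$ if $k=1$. Distinct members of $T$ have distinct sets $Z_i$, and hence distinct sincere ballots.

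Let $j$ vote $v_j^*$, let the other members of $T$ use any of their manipulations, and let everybody else be sincere. By Claim~1 the winner is $w(Z_{i_k})$, a near winner by Proposition~\ref{prop:trim}. We check all deviations, using Claim~2 for the first kind and Claim~1 for the others.
\begin{itemize}
\item A player outside $K$ cannot change the winner.
\item A player $i\in K\setminus T$ can change the winner only if $Z_i\subsetneq Z_{i_k}$, and then only to $w(Z_i)$. He does not gain, since the sequence could not be extended.
\item A member of $T$ who switches to another manipulation does not change the winner. Nor does a member other than $i_k$ who returns to his sincere vote.
\item If $i_k$ returns to his sincere vote, the winner becomes $w(Z_{i_{k-1}})$, or $w(B)$ when $k=1$. This is worse for him, by \eqref{eq:chain} or \eqref{eq:gain}.
\end{itemize}
Thus the profile is a Nash equilibrium.
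\end{proof}

Because this equilibrium is so close to the sincere profile, we can leave the rule untouched in races between two candidates. Call a candidate a \emph{contender} at $x$ if she equals $\calR(y)$ for some tally $y$ with $\|y-x\|_1\le d(d-1)+11$. Let $\calR^\circ(x)=\calR^*(x)$ if there are at least three contenders at $x$, and $\calR^\circ(x)=\calR(x)$ otherwise.

\begin{corollary}\label{cor:three}
Let $n\ge d(d-1)$. Every GS-game under $\calR^\circ$ has a Nash equilibrium in which at most three voters are insincere.
\end{corollary}

\begin{proof}
Let $V$ be the sincere profile. Suppose first that $\calR^\circ$ and $\calR^*$ agree on all profiles that differ from $V$ in at most four votes. Then the two rules have the same GS-manipulations at $V$. The equilibrium of Theorem~\ref{thm:gs} and all unilateral deviations from it are among these profiles, so it is also an equilibrium under $\calR^\circ$.

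Otherwise one of these profiles has a tally $x'$ with at most two contenders. Let $x''$ be the tally of a profile that differs from $V$ in at most two votes. Then $\|x''-x'\|_1\le12$ and $\|\tau^*(x'')-x'\|_1\le d(d-1)+11$, so $\calR^\circ(x'')$ is a contender at $x'$. Hence all such profiles elect either the sincere winner or one other candidate $a$. Every GS-manipulation elects $a$, and every player prefers her to the sincere winner. So any profile in which exactly one player manipulates is an equilibrium. If the game has no such profile, $V$ is an equilibrium.
\end{proof}

\subsection{Unrestricted strategies and iterative voting}

Now let an arbitrary set of voters be strategic, and let each of them be free to cast any vote. A \emph{direct reply} is a strictly profitable move to a ballot in the smallest set that is tight at the current tally. It plays the role that voting for the new winner plays under Plurality.

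\begin{theorem}\label{thm:iter}
Let $n\ge d(d-1)$, and consider a voting manipulation game under $\calR^*$ in which every player may cast any vote. A player who has a profitable deviation has a direct reply, and every direct reply is a best reply. In any sequence of direct replies, from any profile, each player moves at most $(m-1)(d-1)$ times. Hence every maximal sequence ends in a Nash equilibrium. Its winner is a near winner at the initial tally.
\end{theorem}

\begin{proof}
Let the current tally $x$ have centre $p$ and tight sets $S_1\subsetneq\dots\subsetneq S_r=B$, and put $S_0=\emptyset$. We call the sets $D_k=S_k\setminus S_{k-1}$ \emph{blocks}. The \emph{label} of $D_k$ is the centre $q=p+t_{S_{k-1}}$, and the \emph{candidate} of $D_k$ is $\calR(\check q)$. The candidate of $D_1$ is the current winner.

By Lemma~\ref{lem:move}, a player whose ballot lies in $D_k$ can obtain only the current winner or the candidate of $D_k$. He obtains the latter by moving to any ballot in $D_1$. This proves the first claim. It also shows that a direct reply takes a player to a block whose candidate he likes \emph{strictly less} than the candidate of the block he leaves.

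Consider a direct reply from $D_k$, where necessarily $k\ge2$. Let $x'$ be the new tally and let $Z=S_{k-1}$. The new centre is $p'=p+t_Z$, and
\[
\sigma_{x',p}(S_j)=-1\quad(0\le j<k),\qquad \sigma_{x',p}(S_j)=0\quad(k\le j\le r).
\]
Substituting in \eqref{eq:shift}, we find that the sets $S_j\setminus Z$ for $j\ge k$, and $(B\setminus Z)\cup S_j$ for $j<k$, are tight at $x'$. These are the unions of the nonempty initial segments of the list
\[
D_k,\dots,D_r,D_1,\dots,D_{k-1}.
\]
So the new partition of $B$ into blocks refines the old one or equals it. Let $W$ be the union of the blocks preceding $D_j$ in this list. By linearity of $t$ and because $t_B=0$, we have $p'+t_W=p+t_{S_{j-1}}$. Thus every old label is still a label, and if the partition is unchanged then every block keeps its label.

It follows that, while the partition stays the same, each block has a fixed candidate. The successive moves of one player in this period take him to blocks with worse and worse candidates, so he makes at most $m-1$ of them. No direct reply exists when there is only one block. At most $d-1$ partitions with two or more blocks can occur, and the bound follows.

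Finally, the initial centre $p$ remains a label throughout. If $q$ is the final centre, then $p=q+t_S$ for some $S$, that is, $q=p+t_{B\setminus S}$. Proposition~\ref{prop:trim} completes the proof.
\end{proof}

\section{The Limits of Trimming}\label{sec:limits}

We now consider an arbitrary trimming procedure $\tau$ that, like $\tau^*$, is meant to work for all anonymous rules.

\subsection{The number of discarded ballots}

The simplest games already force a quadratic bound. The sum-of-squares argument in the proof is familiar from balancing games \citep{Spe77}.

\begin{theorem}\label{thm:lower}
Let $n\ge d\binom d2$, and let $\tau$ always discard fewer than $\binom d2$ ballots. Then there is an anonymous rule $\calR$ such that some game under $\calR\circ\tau$ between one manipulator and one countermanipulator, with two strategies each, has no Nash equilibrium.
\end{theorem}

\begin{proof}
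Take a tally of size $n$ with all coordinates at least $\binom d2$, and let $y$ be its image under $\tau$. Then $y\ge\one$. Among the tallies $x$ with $\tau(x)=y$, choose one that maximises $\|x-y\|_2^2$.

The $d$ coordinates of $x-y$ are nonnegative integers with sum less than $0+1+\dots+(d-1)$. So two of them, say those at $u$ and $u'$, are equal. Replacing $x$ by either of the tallies $x\pm(e_u-e_{u'})$ increases $\|x-y\|_2^2$ by $2$. Hence neither of these is trimmed to $y$.

Take a sincere profile with tally $x$ in which voter 1 has ballot $u$ and voter 2 has ballot $u'$. Their votes differ, so $a\succ_1b$ and $b\succ_2a$ for some candidates $a,b$. Let $\calR$ elect $b$ at $y$ and $a$ at all other tallies, and let $A_1=A_2=\{v_1,v_2\}$. Then $a$ wins if exactly one of the two voters is insincere, and $b$ wins otherwise. Voting $v_2$ is a GS-manipulation of voter 1, and voting $v_1$ is a countermanipulation of voter 2. At each of the four profiles one of them gains by switching.
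\end{proof}

\subsection{Three voters with arbitrary strategies}

One might hope for a common generalisation of Theorems~\ref{thm:two}, \ref{thm:gs} and~\ref{thm:iter} to all voting manipulation games. There is none, even if almost all ballots may be discarded.

\begin{theorem}\label{thm:three}
Let ballots be ranked, let $m\ge96$, and let $\tau$ always keep at least $13$ ballots. Then there is an anonymous rule $\calR$ such that some voting manipulation game under $\calR\circ\tau$, with at most three players and two strategies each, has no Nash equilibrium.
\end{theorem}

\begin{proof}
Suppose that all such games have equilibria, for every $\calR$. We use only four votes, numbered $1,\dots,4$. For each of the 24 ordered triples $(i,j,k)$ of distinct numbers we reserve a separate group of four candidates $o,a,b,c$, and let votes $i,j,k$ rank them, respectively, as
\begin{equation}\label{eq:orders}
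obca,\qquad aboc,\qquad ocba.
\end{equation}
Otherwise the votes are arbitrary.

Tallies of these votes are points of $\ZZ^4$, and we identify a move $i\to j$ with the vector $e_j-e_i$. We call $\tau(x)$ the \emph{colour} of $x$. Let $\Delta$ be the simplex of real vectors of size $n$ with all four coordinates at least $3$. At an integer point of $\Delta$, any three moves can be assigned to three different voters. We may declare either of the two votes in a move to be that voter's sincere one.

\medskip\noindent\textbf{Step 1: parallelograms.}
Let $x\in\Delta$ be an integer point, and let $\alpha,\beta$ be moves. We claim that the possibly degenerate parallelogram $x,\ x+\alpha,\ x+\alpha+\beta,\ x+\beta$ has a side whose ends have the same colour. If not, no colour occurs on both diagonals. Give the two moves to voters with different sincere votes, and choose two candidates on which they disagree. Let $\calR$ elect one of these on the first diagonal and the other on the second. This game has no equilibrium, a contradiction. Two special cases will be used.
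\begin{itemize}
\item[(P1)] If neither $x+\alpha$ nor $x+\beta$ has the colour of $x$, then $x+\alpha+\beta$ has the colour of one of them.
\item[(P2)] At least one of $x+\alpha$ and $x-\alpha$ has the colour of $x$.
\end{itemize}

\noindent\textbf{Step 2: a tetrahedron with four colours.}
The planes on which a coordinate is an integer cut $\Delta$ into tetrahedra and octahedra. The tetrahedra have vertex sets $\{y+e_i\}_i$ or $\{y-e_i\}_i$, and the octahedra have vertex sets $\{y+e_i+e_j\}_{i<j}$, with $y\in\ZZ^4$. Splitting each octahedron along a diagonal into four tetrahedra gives a triangulation.

Mark each integer point $x\in\Delta$ with the least $i$ such that $\tau(x)_i\ge4$. Such an $i$ exists because at least 13 ballots are kept. No point of the facet $x_i=3$ is marked $i$. By Sperner's lemma, some simplex of the triangulation carries all four marks. Marks depend only on colours, so one of the original tetrahedra or octahedra has at least four colours among its vertices.

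Suppose it is an octahedron. Its edges split into three equatorial squares, and by Step~1 each square has a monochromatic edge. If these three edges formed a forest, there would be at most three colours. So they form a face. The vertices $g_1,g_2,g_3$ of the opposite face then have three further, distinct colours. Let $h$ be the midpoint of the octahedron. For $\{i,j,k\}=\{1,2,3\}$, the vertex $2h-g_k$ lies on the monochromatic face and is adjacent to $g_i$ and $g_j$. Applying (P1) at this vertex shows that the point $g_1+g_2+g_3-2h$ has the colour of $g_i$ or of $g_j$. This cannot hold for all three pairs $\{i,j\}$.

We therefore have a tetrahedron $g_1,\dots,g_4$ with four distinct colours, where $g_i-g_j$ is a move between votes $i$ and $j$.

\medskip\noindent\textbf{Step 3: three moves that override one another cyclically.}
We find an integer point $x\in\Delta$ and moves $\alpha,\beta,\gamma$ with the following property. Writing $\col{\delta}$ for the colour of $x+\delta$, the colours $\col0,\col\alpha,\col\beta,\col\gamma$ are distinct, and
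\begin{equation}\label{eq:cyclic}
\col{\alpha+\beta}=\col\beta,\qquad\col{\beta+\gamma}=\col\gamma,\qquad\col{\gamma+\alpha}=\col\alpha.
\end{equation}

Denote the colour of $g_i$ simply by $i$. For distinct $i,j,k$, let $[ij|k]$ be the colour of $g_i+g_j-g_k$. By (P1) it is $i$ or $j$. So the values $[ij|4]$ define a tournament on $\{1,2,3\}$, which is either cyclic or transitive. Up to renumbering there are two cases.

In the cyclic case, $[12|4]=2$, $[23|4]=3$ and $[13|4]=1$. Take $x=g_4$ and
\[
\alpha=g_1-g_4,\qquad\beta=g_2-g_4,\qquad\gamma=g_3-g_4.
\]
Then \eqref{eq:cyclic} is immediate. We give these moves to voters with sincere votes $1,2,3$, respectively.

In the transitive case, $[12|4]=[13|4]=1$ and $[23|4]=2$. By (P2) at $g_3$, one of $[13|4]$ and $[34|1]$ equals $3$, so $[34|1]=3$. By (P2) at $g_4$, one of $[34|1]$ and $[14|3]$ equals $4$, so $[14|3]=4$. Take $x=g_3$ and
\[
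\alpha=g_2-g_4,\qquad\beta=g_1-g_3,\qquad\gamma=g_4-g_3.
\]
The colours $\col0,\col\alpha,\col\beta,\col\gamma$ are $3,2,1,4$. Moreover $\col{\alpha+\beta}=[12|4]=1$, $\col{\beta+\gamma}=[14|3]=4$, and $x+\gamma+\alpha=g_2$. So \eqref{eq:cyclic} holds. We give these moves to voters with sincere votes $2,1,3$, respectively.

\medskip\noindent\textbf{Step 4: the game.}
Name the three players after their moves. Condition \eqref{eq:cyclic} is invariant under cyclic renaming, so we may assume that $\col{\alpha+\beta+\gamma}$ is neither $\col\alpha$ nor $\col\gamma$. The players have distinct sincere votes. Hence there are candidates $o,a,b,c$ that players $\alpha,\beta,\gamma$ rank as in \eqref{eq:orders}.

Let $\calR$ elect $o,a,b,c$ at the tallies $\col0,\col\alpha,\col\beta,\col\gamma$, respectively, and $o$ at all other tallies. Table~\ref{tab:nonash} gives a profitable deviation at each of the eight strategy profiles. This contradiction proves the theorem.
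\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{cccc}
\toprule
Moves made from $x$ & Winner & Player who switches & New winner\\
\midrule
none & $o$ & $\beta$ & $b$\\
$\beta$ & $b$ & $\gamma$ & $c$\\
$\beta,\gamma$ & $c$ & $\alpha$ & $o$ or $b$\\
$\alpha,\beta,\gamma$ & $o$ or $b$ & $\beta$ & $a$\\
$\alpha,\gamma$ & $a$ & $\alpha$ & $c$\\
$\gamma$ & $c$ & $\gamma$ & $o$\\
$\alpha,\beta$ & $b$ & $\beta$ & $a$\\
$\alpha$ & $a$ & $\alpha$ & $o$\\
\bottomrule
\end{tabular}
\caption{The game in the proof of Theorem~\ref{thm:three}.}\label{tab:nonash}
\end{table}

\section{Discussion of the Results}\label{sec:discussion}

{\bf What is preserved.} The rule $\calR^*$ is deterministic and anonymous. It agrees with $\calR$ whenever the winner survives every deletion of fewer than $d(d-1)$ ballots. With ranked ballots, Pareto optimality is preserved, since a candidate who is dominated in a profile is dominated in every part of it. If $\calR$ is Condorcet-consistent, then $\calR^*$ elects any candidate who beats all others by a margin of at least $d(d-1)$.

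{\bf What is lost.} In a close election, a change of vote alters which other ballots are discarded. So monotonicity and exact Condorcet-consistency need not be preserved, and trimming can create manipulations that did not exist before. Our theorems cover those new manipulations too. For GS-games, Corollary~\ref{cor:three} confines all changes of the winner to elections with at least three contenders.

{\bf The size of the bound.} The number of discarded ballots does not depend on $n$. It is polynomial in $m$ for $k$-Approval with fixed $k$, but of order $(m!)^2$ for ranked ballots. The results are therefore informative when the electorate is large relative to the number of possible ballots.

{\bf The scope of the limits.} In Theorems~\ref{thm:lower} and~\ref{thm:three} the rule is chosen after the procedure, and it may be artificial. These theorems do not exclude a better adjustment designed for one particular rule. We have not tried to optimise the constants 13 and 96.

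\section{Conclusions}\label{sec:conclusions}

With a fixed number of candidates and many voters, asking for equilibria in GS-games places almost no constraint on the choice of an anonymous voting rule. One procedure, which discards boundedly many ballots, supplies them for all such rules. It also gives equilibria in all games between two voters, and makes iterative voting with direct replies converge to a near winner.

Three questions remain open. Can the Borda rule be given the same guarantees by a change that affects only margins polynomial in $m$? Can such a change, of any size independent of $n$, preserve monotonicity? Finally, is there a trimming procedure with a bound independent of $n$ that covers games with many manipulators and many countermanipulators? That class lies between the games of Theorem~\ref{thm:gs} and the arbitrary games of Theorem~\ref{thm:three}.

\end{document}
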